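\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MF}{\mathcal{M}_{\mathcal{F}}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Convergence of knowledge by enclosing balls]{Convergence of knowledge in a cultural evolution model with social learning: a short proof by enclosing balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

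\begin{document}

\begin{abstract}
Whether individuals who learn from one another end up with the same knowledge is a basic question for models of cultural evolution. Billiard, Derex, Maisonneuve and Rey answered it for a model with population structure and credibility biases, by combining the contraction of stochastic matrices with a sample error theorem from learning theory. In this work, we give a short and self-contained proof of their result which calls on neither. We enclose the population in a smallest ball and test the optimality condition of least squares at its center. We also recover their explicit sample size, with the constant $48$ in place of $288$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{On convergence under social learning}

People cannot copy what their neighbors know. They see finitely many examples and generalize from them, so that learning from others creates new differences while it removes old ones. Cucker, Smale and Zhou \cite{CSZ} studied this competition in a model of language where each individual repeatedly fits a function to examples supplied by the others. Billiard, Derex, Maisonneuve and Rey \cite{BDMR} extended the model to the evolution of knowledge, with influences that vary with the credibility of the individuals. Their main result \cite[Theorem 2]{BDMR} states that, without individual learning and with large enough samples, the population approaches a shared knowledge exponentially fast, with high probability.

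The proofs that we know of, in \cite{CSZ}, in its exposition \cite{Biesel} and in \cite{BDMR}, have a common plan. They first study an idealized step, in which every function is replaced by an exact weighted average, and then show that the true step is close to it. In \cite{BDMR}, the first part draws on the Perron--Frobenius theorem, the continuity of eigenvalues, a splitting into eigenspaces and a contraction theorem for Markov chains. The second part identifies the averages as regression functions and quotes a sample error theorem for convex classes, of the form of \cite[Theorem C*]{CS}.

Our purpose is to show that the idealized step can be dispensed with. Consider a smallest ball containing the population, with center $u$ and radius $r$, and suppose that everyone listens to everyone with weight at least $\varepsilon$. For any learner, the mean square error of $u$ is at most $r^2$. The mean square error of \emph{every} admissible function is at least $\varepsilon r^2$, since no smaller ball contains the population. Now least squares is a projection on a convex set, so the squared distance from the learned function to $u$ is at most the difference of their errors. Up to sampling fluctuations, the next generation therefore lies in the ball with the same center and radius $\sqrt{1-\varepsilon}\,r$. A single exponential moment, which we compute directly, controls the fluctuations.

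The individual tools are classical. The projection inequality is used for regression in \cite[Lemma 1]{LRS}, and projections are used for consensus in \cite{NOP}. Smallest enclosing balls appear in work on approximate agreement \cite{Melnyk,MS}. Combining a covering with an exponential bound that takes the variance into account is the usual method of learning theory \cite{LBW,CS}, and our final iteration in time is that of \cite{BDMR}. What we have not found elsewhere is the use of the projection inequality at the center of the population, which lets one estimate replace both parts of the earlier proofs.

\subsection{Outline of the paper}

Section \ref{sec:model} recalls the model. Section \ref{sec:conv} contains the proof, which consists of a geometric lemma, an estimate for one time step, and its iteration. No result of the papers cited above is assumed.

\section{Presentation of the model}
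\label{sec:model}

We describe the model of \cite{BDMR} in the case covered by its main theorem, where the proportion $\tau$ of individual learning is zero. We use the following notations.
\begin{itemize}
\item The inner product and norm of $\RR^l$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.
\item Experiences are drawn from a fixed probability measure $\mu$ on a compact set $\cE\subset\RR^n$, for instance the uniform one.
\item For a measurable $f:\cE\to\RR^l$, we write $\|f\|^2=\int_\cE|f|^2\,\mathrm d\mu$ and $\|f\|_\infty=\sup_\cE|f|$.
\end{itemize}

\subsection{Knowledge-like functions}

Let $\cC\subset\RR^l$ be the set of \emph{concepts}, and let $\cF$ be a set of bounded measurable functions from $\cE$ to $\cC$, called \emph{knowledge-like functions}. The state of a population of $N\geq2$ individuals is an element $k=(k_1,\dots,k_N)$ of $\cF^N$.

As in the framework of \cite{CS}, compactness and coverings of $\cF$ refer to $\|\cdot\|_\infty$. For compact $\cF$, we let $\cN(\cF,s)$ be the least number of balls of radius $s$ that cover $\cF$, and we fix $M>0$ such that
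\begin{equation}
\label{eq:M}
\|f-g\|_\infty\leq M\qquad\text{for all } f,g\in\cF.
\end{equation}

\begin{definition}
The set of \emph{shared} states is $\MF=\{(f,\dots,f):f\in\cF\}$. Writing $k_{i,a}$ for the $a$-th coordinate of $k_i$, the distance from $k$ to this set is given by
\[
d(k,\MF)^2=\int_\cE\sum_{a=1}^l\max_{i,j}|k_{i,a}-k_{j,a}|^2\,\mathrm d\mu .
\]
\end{definition}

This is the distance of \cite[Lemma 4 and Corollary 1]{BDMR}, written out explicitly.

\subsection{Credibility and social learning}

The population has a fixed \emph{structure matrix} $\Gamma=(\gamma_{ij})$. Individual $i$ grants individual $j$ the \emph{credibility} $c_{ij}=\max(\tilde c_{ij},c_{\min})$. Here $\tilde c_{ij}\in[0,1]$ is a function of the current state that rewards likely and parsimonious knowledge; its exact form plays no role below. We assume that $\Gamma>0$ entrywise and that $c_{\min}>0$.

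\begin{definition}
The \emph{social learning matrix} $\Lambda=(\lambda_{ij})$ has entries
\[
\lambda_{ij}=\frac{\gamma_{ij}c_{ij}}{\sum_{p=1}^N\gamma_{ip}c_{ip}}.
\]
\end{definition}

Its rows sum to $1$. Since $c_{\min}\leq c_{ij}\leq\max(1,c_{\min})$, in every state we have
\begin{equation}
\label{eq:eps}
\min_{i,j}\lambda_{ij}\geq\varepsilon:=\min(1,c_{\min})\,\min_{i,j}\frac{\gamma_{ij}}{\sum_{p}\gamma_{ip}}\in\Big(0,\frac1N\Big].
\end{equation}

\subsection{Dynamics}

Fix an initial state $k^0$ and a sample size $m$. Given the history up to time $t$, each individual $i$ independently receives a list $S_i^t$ of $m$ independent pairs $(e,c)$ with law $\rho^{i,t}$. To draw from this law, pick $e$ according to $\mu$, independently pick $j$ with probability $\lambda_{ij}$ (computed in the state $k^t$), and set $c=k_j^t(e)$. The individual then adopts
\begin{equation}
\label{eq:ls}
k_i^{t+1}\in\argmin_{f\in\cF}\sum_{(e,c)\in S_i^t}|f(e)-c|^2 .
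\end{equation}
Ties are broken by an arbitrary measurable rule.

\section{Convergence to a shared knowledge without individual learning}
\label{sec:conv}

Throughout this section, $\cF$ is compact and convex, and we set
\[
\alpha_*=\sqrt{1-\varepsilon}\in(0,1).
\]

\subsection{The radius of a population}

\begin{definition}
The \emph{radius} of a state $k$ is
\[
r(k)=\min_{f\in\cF}\max_j\|f-k_j\|.
\]
A function that attains this minimum, which exists by compactness, is a \emph{center} of $k$.
\end{definition}

The radius is comparable to the distance to $\MF$:
\begin{equation}
\label{eq:compare}
r(k)\leq d(k,\MF)\leq\sqrt{2N}\,r(k).
\end{equation}
For the first inequality, take $f=k_1$. For the second, take a center $u$, then sum over $a$ and integrate the bound $\max_{i,j}|k_{i,a}-k_{j,a}|^2\leq2\sum_j|k_{j,a}-u_a|^2$.

Until the end of Section \ref{sec:step}, we fix a time $t$ and condition on the history up to that time. We write $k=k^t$, $r=r(k)$ and $S_i=S_i^t$, and we choose a center $u$ of $k$. For $f\in\cF$, let
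\[
X_f(e,c)=\langle f(e)-u(e),\,f(e)-c\rangle .
\]
The next lemma says that $X_f$ has a nonpositive sample mean when $f$ is the learned function, but a positive expectation when $f$ is far from $u$.

\begin{lemma}
\label{lem:geom}
Let $i$ be an individual, and let $\EE$ denote expectation under $\rho^{i,t}$. Then
\begin{align}
\textstyle\sum_{S_i}X_{f}&\leq0 &&\text{for } f=k_i^{t+1}, \label{eq:opt}\\
2\,\EE X_f&\geq\|f-u\|^2-\alpha_*^2r^2 &&\text{for every fixed } f\in\cF. \label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Let $f=k_i^{t+1}$. The segment $f+s(u-f)$, $0\leq s\leq1$, lies in $\cF$. Along it, the sum in \eqref{eq:ls} is smallest at $s=0$, where its derivative is $-2\sum_{S_i}X_f$. This proves \eqref{eq:opt}.

For any fixed $f\in\cF$, the identity $2\langle a,b\rangle=|a|^2+|b|^2-|a-b|^2$ gives
\[
2\,\EE X_f=\|f-u\|^2+\sum_j\lambda_{ij}\|f-k_j\|^2-\sum_j\lambda_{ij}\|u-k_j\|^2 .
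\]
By the definition of $r$, some $k_j$ is at distance at least $r$ from $f$, so the first sum is at least $\varepsilon r^2$. The second sum is at most $r^2$, because $u$ is a center. This proves \eqref{eq:mean}.
\end{proof}

\subsection{Contraction of the radius}
\label{sec:step}

It remains to see that a large sample makes \eqref{eq:opt} unlikely for all the functions far from $u$ at once.

\begin{prop}
\label{prop:step}
For every $\eta>0$, conditionally on the history up to time $t$,
\[
\Prob\big\{r(k^{t+1})>\alpha_*r(k^t)+\sqrt\eta\,\big\}\leq N\,\cN\Big(\cF,\frac{\eta}{24M}\Big)\exp\Big(-\frac{m\eta}{48M^2}\Big).
\]
\end{prop}

\begin{proof}
Call $f\in\cF$ \emph{far} if $\|f-u\|>\alpha_*r+\sqrt\eta$. On the event in the statement, some $k_i^{t+1}$ is far.

Fix an individual $i$ and a far function $f$, and put $x=\|f-u\|$. By \eqref{eq:M}, we have $|X_f(e,c)|\leq M|f(e)-u(e)|\leq M^2$ for every pair that can be drawn. Together with \eqref{eq:mean}, this gives
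\[
\EE X_f^2\leq M^2x^2,\qquad \EE X_f\geq\tfrac12(x-\alpha_*r)(x+\alpha_*r)\geq\tfrac12x\sqrt\eta .
\]
Let $\theta=\sqrt\eta/(4M^2x)$, so that $\theta\leq1/(4M^2)$. Since $\exp(-y)\leq1-y+y^2$ for $|y|\leq1$,
\[
\EE\exp(-\theta X_f)\leq1-\frac{\eta}{8M^2}+\frac{\eta}{16M^2}\leq\exp\Big(-\frac{\eta}{16M^2}\Big).
\]
The $m$ pairs are independent, so Markov's inequality yields
\begin{equation}
\label{eq:one}
\Prob\Big\{\sum_{S_i}X_f\leq\frac{m\eta}{6}\Big\}\leq\exp\Big(\frac{\theta m\eta}{6}-\frac{m\eta}{16M^2}\Big)\leq\exp\Big(-\frac{m\eta}{48M^2}\Big).
\end{equation}

Before drawing the samples, cover $\cF$ by $\cN(\cF,\eta/(24M))$ balls of radius $\eta/(24M)$, and select one far function in each ball that contains any. If $f,g\in\cF$ lie in the same ball, then at every sample point
\[
X_f-X_g=\langle f-g,\,(f-c)+(g-u)\rangle\leq\frac{\eta}{12M}\cdot2M=\frac\eta6 .
\]
Hence, if $g=k_i^{t+1}$ is far, \eqref{eq:opt} shows that the function $f$ selected in a ball containing $g$ satisfies $\sum_{S_i}X_f\leq m\eta/6$. We conclude by summing \eqref{eq:one} over the selected functions and the $N$ individuals.
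\end{proof}

\subsection{Main result}

Iterating Proposition \ref{prop:step} gives \cite[Theorem 2]{BDMR}, with explicit constants.

\begin{theorem}
\label{th:main}
Assume that $\tau=0$, $\Gamma>0$, $c_{\min}>0$, and that $\cF$ is compact and convex. With $M$ and $\varepsilon$ as in \eqref{eq:M} and \eqref{eq:eps}, let
\[
\alpha_*=\sqrt{1-\varepsilon}<1,\qquad A=\sqrt{2N}+\frac{\sqrt2}{1-\alpha_*}.
\]
For every $0<\delta<1$, every $t\geq0$ and every sample size $m\geq m_t$, the inequality
\[
d(k^t,\MF)\leq A\,\alpha_*^t\,d(k^0,\MF)
\]
holds with probability at least $1-\delta$. Here $m_0=1$ and, for $t\geq1$,
\begin{equation}
\label{eq:mt}
m_t=\frac{48M^2}{\eta}\,\ln\bigg(\frac{tN}{\delta}\,\cN\Big(\cF,\frac{\eta}{24M}\Big)\bigg),\qquad \eta=\frac{\alpha_*^{2t}\,d(k^0,\MF)^2}{N},
\end{equation}
which is read as $m_t=+\infty$ if $\eta=0$.
\end{theorem}

\begin{proof}
The case $t=0$ holds because $A\geq1$. Let $t\geq1$, $\eta>0$ and $m\geq m_t$. By Proposition \ref{prop:step}, each of the inequalities
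\[
r(k^{s+1})\leq\alpha_*r(k^s)+\sqrt\eta,\qquad s=0,\dots,t-1,
\]
fails with probability at most $\delta/t$. With probability at least $1-\delta$ they all hold, and then, by \eqref{eq:compare},
\[
d(k^t,\MF)\leq\sqrt{2N}\,r(k^t)\leq\sqrt{2N}\Big(\alpha_*^t\,r(k^0)+\frac{\sqrt\eta}{1-\alpha_*}\Big)\leq A\,\alpha_*^t\,d(k^0,\MF).\qedhere
\]
\end{proof}

\begin{rem}
Formula \eqref{eq:mt} is the threshold found in the proof of \cite[Theorem 2]{BDMR}, with the same expression for $\eta$ and with $48$ in place of $288$. In particular, that threshold is also infinite when $d(k^0,\MF)=0$.

This cannot be avoided for arbitrary minimizers. Let $\cF$ consist of the $1$-Lipschitz maps from $[0,1]$ to itself, let $\mu$ be the Lebesgue measure, and let $k^0=(0,\dots,0)$. The distance to the set of sampled experiences is a minimizer in \eqref{eq:ls}. If everyone chooses it, then $d(k^1,\MF)>0$ almost surely, for every $m$. If instead individuals keep their function whenever it is a minimizer, then a state with $d(k^0,\MF)=0$ almost surely never changes, and every $m$ works.
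\end{rem}

\begin{rem}
The statement in \cite{BDMR} asks only for some $\alpha_*<1$, but our argument also gives the factor $\beta=1-N\varepsilon$ obtained there for the idealized step. It suffices to shift the center, using Doeblin's classical splitting of a positive stochastic matrix. Decrease $\varepsilon$ if necessary so that $\beta>0$, and set $v=\beta u+\varepsilon\sum_jk_j\in\cF$. For $g_i=\sum_j\lambda_{ij}k_j$, we have
\[
\|g_i-v\|=\Big\|\sum_j(\lambda_{ij}-\varepsilon)(k_j-u)\Big\|\leq\beta r.
\]
If $X_f$ is defined with $v$ in place of $u$, then \eqref{eq:opt} still holds, and
\[
2\,\EE X_f=\|f-v\|^2+\|f-g_i\|^2-\|g_i-v\|^2\geq\|f-v\|^2-\beta^2r^2 .
\]
Since $v$ does not depend on $i$, the proofs of Proposition \ref{prop:step} and Theorem \ref{th:main} apply unchanged with $\alpha_*=\beta$.
\end{rem}

The convergence in probability derived in \cite{BDMR} follows as well.

\begin{corollary}
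Under the hypotheses of Theorem \ref{th:main}, suppose that $d(k^0,\MF)>0$. For $t\geq2$, let $m(t)$ be the threshold \eqref{eq:mt} for $\delta=1/t$, rounded up, and let $k^t_{m(t)}$ be the state at time $t$ of the process with sample size $m(t)$. Then $d(k^t_{m(t)},\MF)\to0$ in probability as $t\to\infty$.
\end{corollary}

\begin{proof}
This distance exceeds $A\alpha_*^t\,d(k^0,\MF)$ with probability at most $1/t$.
\end{proof}

\section{Conclusion}

We have proved the convergence theorem of \cite{BDMR}, under its original hypotheses, by following a single quantity, the radius of the population. Convexity gives the optimality condition \eqref{eq:opt}, the positivity of $\Gamma$ and $c_{\min}$ gives the gain $\varepsilon r^2$ in \eqref{eq:mean}, and compactness reduces the problem to finitely many functions. The credibilities enter only through \eqref{eq:eps}, so the proof covers any rule of influence, even one that depends on the whole history, that keeps the weights bounded away from zero. Like the original theorem, it does not address individual learning ($\tau>0$).

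\end{document}
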